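# THE SPHERIC-RADIAL DECOMPOSITION WITHOUT CONVEXITY IN STATIONARY FLOW NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary gas flow in a passive network with one entry, arbitrary topology and pressure bounds at the nodes. The spheric-radial decomposition obtains the probability that Gaussian loads are feasible by intersecting the feasible set with rays. Each intersection is a union of intervals. We bound their number and the cost of locating them.

For $n\ge2$ exits and $\nu\le n$ independent cycles, the largest possible number of intervals is $(2+n/(\nu+1))^{\Theta(\nu+1)}$. It lies between $n$ and $4n+2$ for trees. With cycles it can be exponential in $n$, even if all nodes have the same bounds.

Random rays behave much better. Suppose that the entry pressure is fixed, or that no exit has a smaller upper bound than the entry. Suppose also that the inverse covariance matrix has no positive off-diagonal entry, as for independent loads. After discarding radii of probability at most $\varepsilon$, the expected number of intervals is then $O(\log(1/\varepsilon))$. An expected number of $O(\log^2(1/\varepsilon))$ flow computations gives a certified enclosure of the radial probability with expected width at most $\varepsilon$. The constants do not depend on the network or its size. For arbitrary pressure bounds and any positive definite covariance, we obtain bounds that are polynomial in $n$, the condition number and $\log(1/\varepsilon)$.

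*Key words and phrases.* Gas networks, stationary states, probabilistic constraints, spheric-radial decomposition, average-case analysis.

## 1. Introduction and motivation

This paper concerns the intersection of a ray with the set of feasible loads of a stationary gas network.

Models of gas transport are surveyed in [9]. Since demand is uncertain, a basic task is to compute the probability that a random load vector can be served within the pressure bounds. This is done in [5] for networks with at most one cycle and in [7] for trees with compressors; see also [13]. These works use the following representation.

**Theorem 1.1 (spheric-radial decomposition, see [5, 16]).** *Let $b\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=LL^T$ positive definite, and let $M\subseteq\mathbb R^n$ be a Borel set. Let $v$ be uniformly distributed on $\mathbb S^{n-1}$ and let $\mu_\chi$ be the $\chi$-distribution with $n$ degrees of freedom. Then*
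$$\mathbb P(b\in M)=\mathbb E\,P(v),\qquad P(v):=\mu_\chi\{r\ge0\mid \mu+rLv\in M\}.$$

For a gas network, the set in the definition of $P(v)$ is a finite union of intervals. Gugat, Schultz and Schuster [6] point out that there may be many of them, which makes $P(v)$ expensive to evaluate. They therefore look for conditions that leave only one interval. For overlapping pressure ranges, they prove convexity on linear graphs and star-shapedness with respect to the zero load on trees; see also [12]. However, the rays start at the mean $\mu$, so star-shapedness with respect to zero does not control them. Two questions remain. How many intervals can there be? And can $P(v)$ be evaluated quickly without convexity?

We answer both for passive single-entry networks of arbitrary topology. In the worst case, the number of intervals is linear in the size of a tree. For a fixed number $\nu\geq 2$ of independent cycles it grows polynomially, with an exponent between $\lfloor\nu/2\rfloor$ and $\nu+3$. In general it is exponential.

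Our main result, Theorem 4.4, concerns the random rays that the method actually uses. Assume that the entry pressure is fixed or that its upper bound is the smallest one. Then the expected number of flow computations needed to enclose $P(v)$ depends only on the accuracy and on one correlation parameter $\kappa$. We have $\kappa\le1$ for independent loads and for a standard class of positively correlated loads. In these cases every meshed network needs $O(\log^2(1/\varepsilon))$ flow computations per ray on average, compared with $O(\log(1/\varepsilon))$ for bisection on a convex set. For arbitrary pressure bounds we prove a bound that is polynomial in $n$ and the condition number of $\Sigma$. Theorem 4.5 shows that neither the condition on the entry nor the dependence on the correlations can be dropped from the first result. We are not aware of earlier bounds of either kind for networks of arbitrary topology.

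Several ingredients have precedents. Monotonicity of the pressures, and the resulting test of a box of loads by two scenarios, are due to Vuffray, Misra and Chertkov [17]. Monotonicity is used for reliability bounds in [2]. Lemma 4.2 is a radial relative of the $\sqrt n$ bound on the total influence of monotone Boolean functions, see [3]. Lemma 4.3 follows the idea of Nazarov's bound on the Gaussian perimeter of a polytope, see [8], and splitting an event by a maximizing index is familiar from [1]. Our lower bounds combine repeated folding, as in [15], with a separation of resistance scales, as in [11].

Section 2 contains the model and a structural property that replaces convexity. Section 3 treats the worst ray and Section 4 treats a random ray.

## 2. Mathematical modeling

### 2.1. Model description

Let $G$ be a connected graph with nodes $0,1,\dots,n$ and $m$ arbitrarily oriented edges. Node $0$ is the entry and the other nodes are exits. The number of independent cycles is $\nu=m-n$. Let $A$ be the incidence matrix without the row of the entry, with $+1$ at the head of each edge, and put $\psi(z)=z|z|$. The loads $b\in\mathbb R^n$, the flows $q\in\mathbb R^m$ and the squared pressures $\pi\in\mathbb R^{n+1}$ satisfy
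$$Aq=b,\qquad \pi_i-\pi_j=\phi_e\psi(q_e)\quad\text{for every edge } e=(i,j), \tag{1}$$
with resistances $\phi_e>0$. For given bounds $0\le\underline\pi_i\le\overline\pi_i$, the feasible set is
$$M=\{b\in\mathbb R^n_{\ge0}\mid \text{(1) has a solution with }\underline\pi\le\pi\le\overline\pi\}.$$
This set is semialgebraic. Its intersection with a line thus has finitely many connected components, which we call *feasible intervals*. Single points count as intervals.

### 2.2. Model characterization

For every $b\in\mathbb R^n$, the equations (1) are the optimality conditions for minimizing $\frac13\sum_e\phi_e|q_e|^3$ subject to $Aq=b$, see [4]. Hence the flow and the pressure losses
$$g_i(b):=\pi_0-\pi_i\qquad(i=0,\dots,n)$$
are unique and continuous in $b$. A *flow computation* is one exact evaluation of $g$. For $i\ne j$ put
$$f_{ij}(b)=\big(\underline\pi_i+g_i(b)\big)-\big(\overline\pi_j+g_j(b)\big).$$
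Eliminating $\pi_0$, as in [5], gives
$$M=\mathbb R^n_{\ge0}\cap M_0,\qquad M_0:=\{b\in\mathbb R^n\mid f_{ij}(b)\le0\text{ for all }i\ne j\}. \tag{2}$$

For $w\in\mathbb R^n$ we set $w_0=-\sum_{i\ge1}w_i$ and define
$$w(S)=\sum_{i\in S}w_i,\qquad \|w\|=\max_{S\subseteq\{0,\dots,n\}}|w(S)|.$$
The Euclidean norm is written $|w|$. Let $e_1,\dots,e_n$ be the unit vectors, $e_0=0$ and $e_{ij}=e_i-e_j$. Then $\|e_{ij}\|=1$.

**Lemma 2.1.** *Let $b,w\in\mathbb R^n$, $\eta\ge0$ and $i\ne j$.*

*(i) If $w\ge0$, then $g(b+w)\ge g(b)$. In particular, $g\ge0$ on $\mathbb R^n_{\ge0}$.*

*(ii) The vector $d=g(b+\eta e_{ij})-g(b)$ satisfies $d_j\le d_l\le d_i$ for all nodes $l$.*

*(iii) If $\|w\|\le\eta$, then $f_{ij}(b-\eta e_{ij})\le f_{ij}(b+w)\le f_{ij}(b+\eta e_{ij})$.*

*Proof.* For two load vectors $b',b''$ let $d=g(b')-g(b'')$. Suppose that $S=\{l\mid d_l>c\}$ is a nonempty proper subset of the nodes. On every edge of its cut, the flow into $S$ is strictly larger for $b'$ than for $b''$. The cut is nonempty, so
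$$(b'-b'')(S)>0. \tag{3}$$

(i) Take $b'=b+w$ and $b''=b$. If $d_l<0$, the set $S$ for $c=d_l$ contains $0$. Then $w(S)\le0$, contrary to (3).

(ii) By (3), every such set $S$ contains $i$ and omits $j$. Hence $d$ is largest at $i$ and smallest at $j$.

(iii) Take $b'=b+\eta e_{ij}$ and $b''=b+w$. If $d_i<d_j$, the set $S$ for $c=d_i$ contains $j$ and omits $i$. Then $(b'-b'')(S)=-\eta-w(S)\le0$, contrary to (3). This proves the right inequality. The left one follows by exchanging $i$ and $j$, since $f_{ij}+f_{ji}$ is constant. □

Fix an ordering of the pairs $(i,j)$. Let $C_{ij}$ be the set of all $b\notin M_0$ for which $(i,j)$ is the first pair that maximizes $f_{ij}(b)$.

**Theorem 2.2.** *The sets $C_{ij}$ partition $\mathbb R^n\setminus M_0$, and $C_{ij}+\eta e_{ij}\subseteq C_{ij}$ for all $\eta\ge0$.*

*Proof.* The first statement holds by definition. By Lemma 2.1 (ii), the increase of $f_{ij}$ from $b$ to $b+\eta e_{ij}$ is nonnegative and at least as large as the increase for any other pair. So $f_{ij}$ stays positive and $(i,j)$ stays the first maximizing pair. □

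Thus, in every network, the loads that violate the pressure bounds split into $n(n+1)$ sets, each of which is a union of parallel half-lines.

## 3. Feasible intervals on the worst ray

We begin with upper bounds.

**Theorem 3.1.** *For arbitrary pressure bounds, a line contains at most*
$$1+n(n+1)\,2^{\nu+1}\sum_{l=0}^{\nu+1}\binom{m}{l}\ \le\ 1+n(n+1)\Big(\frac{2\mathrm e\,m}{\nu+1}\Big)^{\nu+1} \tag{4}$$
*feasible intervals. If $G$ is a tree, it contains at most $4n+2$.*

*Proof.* Parametrize the line affinely by $b(t)$. We may restrict $t$ to the interval on which $b(t)\ge0$.

*Part I: Trees.* All flows point away from the entry, so each $g_i(b(t))$ is a polynomial of degree at most two. The upper or lower envelope of $n+1$ such polynomials has at most $2n+1$ pieces [14]. Therefore
$$\max_i(\underline\pi_i+g_i)-\min_j(\overline\pi_j+g_j)$$
has at most $4n+1$ quadratic pieces. Every gap between two feasible intervals ends at a zero of this function that is approached from the left through positive values. Each piece supplies at most one such zero. Hence there are at most $4n+1$ gaps.

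*Part II: General graphs.* Fix a spanning tree. The solutions of $Aq=b(t)$ are $q=q^0(t)+Wz$ with $z\in\mathbb R^\nu$, where $q^0$ is affine and the columns of $W$ are the fundamental cycles. Summing pressure drops along the tree defines functions $\hat f_{ij}(t,z)$. For $a\in\mathbb R^\nu$ and $a'\in\mathbb R$, consider the system
$$W^T\big(\phi_e\psi(q_e)\big)_e=a,\qquad \hat f_{ij}(t,z)=a'. \tag{5}$$
The first equation says that $z$ minimizes the strictly convex, coercive function $\frac13\sum_e\phi_e|q_e|^3-a^Tz$. It has a unique solution $z(t,a)$, which is continuous, and $\hat f_{ij}(t,z(t,0))=f_{ij}(b(t))$.

Suppose that there are $N$ feasible intervals. Choose $t_1<s_1<t_2<\dots<s_{N-1}<t_N$ with $b(t_l)\in M$ and $b(s_l)\notin M$. For each $l<N$, some pair satisfies $f_{ij}(b(t_l))\le0<f_{ij}(b(s_l))$. By continuity and the intermediate value theorem, there is a nonempty open set of $(a,a')$ with the following property: for every $l<N$, the system (5) for that pair has a solution with $t\in(t_l,s_l)$.

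The nonconstant affine functions among the $q_e$ divide $\mathbb R^{\nu+1}$ into at most $\sum_{l\le\nu+1}\binom ml$ closed regions. On each region, (5) is a system of $\nu+1$ polynomial equations of degree at most two in $\nu+1$ unknowns. By Sard's theorem, we can choose $(a,a')$ as a regular value of all these finitely many polynomial maps. By Bézout's theorem, each system then has at most $2^{\nu+1}$ real solutions. Summing over regions and pairs bounds $N-1$ and gives (4). □

**Example 1.** Linear growth does occur on trees. Join node $1$ to the entry with resistance $1$, and join the nodes $2,\dots,n$ to node $1$. For $t\in[0,1]$ let $b_1=2+nt$ and $b_i=2-t$ for $i\ge2$. Put $t_i=(i-1)/n$ and give the pipe to node $i\geq 2$ the resistance $\phi_i=(2n+t_i)/(2-t_i)$. Then
$$g_i(b(t))=(2n+t)^2+\phi_i(2-t)^2$$
has its strict minimum at $t_i$. Fix a large $\pi_0$, choose $\overline\pi_i$ slightly below $\pi_0-g_i(b(t_i))$, and let the remaining bounds be slack. This removes $n-1$ disjoint neighborhoods of the points $t_i$ and leaves $n$ feasible intervals.

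The lower bound for networks with cycles needs two auxiliary lemmas. An *attachment* is a new path between two existing nodes, or a new pendant pipe, with fixed nonnegative loads at the new nodes. Its *ideal* pressure losses are obtained by keeping $g$ at the old nodes and solving (1) on the new part only. On a path, the flows differ from one unknown $z$ by constants, and the total drop is an increasing homeomorphism of $\mathbb R$ as a function of $z$. So the ideal values are unique and depend continuously on the old ones.

**Lemma 3.2.** *Fix loads $b\ge0$ at the old nodes. Multiply the loads of an attachment by $\theta$ and its resistances by $\theta^{-2}$. As $\theta\downarrow0$, the pressure losses of the enlarged network converge to the ideal ones.*

*Proof.* For given values of $g$ at its ends, the scaling multiplies the flows of the attachment by $\theta$ and preserves its pressure losses. A solution of (1) has no cycle of positive flow, so no flow exceeds the total load. Thus $g$ stays bounded at the old nodes, and the flows in the attachment are $O(\theta)$. The old network therefore carries the loads $b+O(\theta)$. The claim follows from the continuity of $g$. □

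**Lemma 3.3.** *For every integer $k\ge1$ there are positive numbers $\phi_i,\tilde\phi_i$ $(i=0,\dots,k+3)$ with the following property. If*
$$F(z)=2z+\sum_{i=0}^{k+3}\phi_i\psi(z-i),\qquad \tilde F(z)=2z+\sum_{i=0}^{k+3}\tilde\phi_i\psi(z-i),$$
*then $h=F^{-1}-\tilde F^{-1}$ takes nonzero values of alternating sign at some points $c_0<\dots<c_k$.*

*Proof.* The function $\beta(z)=\psi(z)-3\psi(z-1)+3\psi(z-2)-\psi(z-3)$ vanishes outside $(0,3)$. It satisfies $\beta(\frac12)=\beta(\frac52)=\frac12$ and $\beta(\frac32)=3$. Hence
$$\Delta(z)=\sum_{l=0}^k(-1)^l\beta(z-l)=\sum_{i=0}^{k+3}\alpha_i\psi(z-i)$$
has the sign $(-1)^l$ at $l+\frac32$, for $l=0,\dots,k$. Choose positive numbers with $\tilde\phi_i-\phi_i=\alpha_i$. Then $F$ and $\tilde F=F+\Delta$ are increasing homeomorphisms of $\mathbb R$, and $h$ has the sign $(-1)^l$ at $c_l=F(l+\frac32)$. □

**Theorem 3.4.** *Let $k\ge2$ and $J\ge1$ be integers. There is a network with $n\le(2k+12)J+3$ and a line that contains at least $k^J/2$ feasible intervals. Either of the following can be required in addition.*

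*(i) All nodes have the same pressure bounds, and $\nu=4J$.*

*(ii) The pressure ranges have a common point, the line is parallel to a coordinate axis, and $\nu=2J$.*

*Proof. Step 1: An oscillating function.* For $t\in[-1,1]$ define
$$s_0(t)=2t,\qquad s_j(t)=\gamma_j\,h\big(s_{j-1}(t)/\gamma_j\big)\quad(j=1,\dots,J),$$
with $\gamma_j>0$ chosen as follows. Suppose that $s_{j-1}$ takes nonzero values of alternating sign at $N+1$ points. Take $\gamma_j$ so small that all $|\gamma_jc_l|$ are less than the moduli of these values. Between two consecutive points, $s_{j-1}$ then visits $\gamma_jc_0,\dots,\gamma_jc_k$ in increasing or decreasing order. So $s_j$ has at least $kN$ sign changes.

We obtain points $t_0<\dots<t_{k^J}$ at which $s_J$ is nonzero and alternates in sign. By choosing $\gamma_1$ small, we can place all of them in any given neighborhood of $0$.

*Step 2: One stage.* Let $x,y$ be existing nodes and let $K>k+3$. Attach a path $x,a_0,a_1,\dots,a_{k+4},y$. The pipe $(a_i,a_{i+1})$ has resistance $\phi_i$, and the two end pipes have resistance $1/(2K)$. The loads are $K$ at $a_0$, $1$ at each of $a_1,\dots,a_{k+3}$, and $K-k-3$ at $a_{k+4}$.

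Let $z$ be the flow from $a_0$ to $a_1$. The pipe $(a_i,a_{i+1})$ carries $z-i$, and the flows entering the path from $x$ and $y$ are $K+z$ and $K-z$. For $|z|\le K$ this gives
$$g_{a_0}=g_x+\frac K2+z+\frac{z^2}{2K},\qquad g_{a_{k+4}}=g_y+\frac K2-z+\frac{z^2}{2K},\qquad g_y-g_x=F(z). \tag{6}$$
Attach a second such path, with nodes $\tilde a_i$, resistances $\tilde\phi_i$ and flow $\tilde z$. Then $z-\tilde z=h(g_y-g_x)$.

Finally, attach the paths $a_0,y',\tilde a_{k+4}$ and $a_{k+4},x',\tilde a_0$ with unit resistances and no loads. The ideal values at $x'$ and $y'$ are the means of the values at their two neighbors. Multiply all resistances of the stage by $\gamma>0$. For bounded $g_y-g_x$ and large $K$, the equations (6) give the ideal relations
$$g_{y'}-g_{x'}=\gamma\,h\Big(\frac{g_y-g_x}{\gamma}\Big),\qquad \frac{g_{x'}+g_{y'}}2=\frac{g_x+g_y}2+\frac{\gamma K}2+O(1/K). \tag{7}$$
A stage adds $2k+12$ nodes and four independent cycles.

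*Step 3: Proof of (i).* Join two nodes $x_0,y_0$ to the entry by pipes of resistance $1/(2K)$, and give them the loads $K-t$ and $K+t$. Their pressure losses have difference $s_0(t)$ and mean $K/2+O(1/K)$. Add $J$ stages. Stage $j$ has the factor $\gamma_j$, is attached to $x_{j-1},y_{j-1}$, and has the output nodes $x_j=x'$ and $y_j=y'$. By (7), the ideal values satisfy
$$g_{y_J}=\frac K2\Big(1+\sum_j\gamma_j\Big)+\frac{s_J(t_l)}2+O(1/K)\qquad\text{at }t=t_l.$$
Denote the first term by $R_0$. The $\gamma_j$ and $t_l$ do not depend on $K$, so we can fix $K$ such that $g_{y_J}-R_0$ has the sign of $s_J(t_l)$ for every $l$.

Attach to $y_J$ a pendant pipe with a constant load. Choose its pressure drop $R_1$ larger than all ideal values at all $t_l$. Its end node then has the strictly largest pressure loss.

Now apply Lemma 3.2 to the attachments one after another. There are finitely many attachments and points $t_l$, and the ideal values depend continuously on the preceding ones. Hence the true values can be made arbitrarily close to the ideal ones at all $t_l$. In particular, we can ensure that $\max_i g_i-R_0-R_1$ has the sign of $s_J(t_l)$.

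Give all nodes the same bounds, with $\overline\pi-\underline\pi=R_0+R_1$. Since $\min_ig_i=g_0=0$, the load at $t_l$ is feasible exactly if $s_J(t_l)<0$. This yields at least $k^J/2$ feasible intervals.

*Step 4: Proof of (ii).* Use the loads $K$ and $K+2t$ at $x_0$ and $y_0$. In each stage omit the last two paths and take $x'=\tilde a_0$, $y'=a_0$. A stage now adds two independent cycles. By (6) and continuity, the ideal difference $g_{y_J}-g_{x_J}$ at $t_l$ tends to $s_J(t_l)$ as $K\to\infty$. Fix a large $K$ and apply Lemma 3.2 as before, so that the true difference has the sign of $s_J(t_l)$.

Let $R$ exceed all pressure losses at all $t_l$. Put $\underline\pi_{y_J}=\overline\pi_{x_J}=2R$, and let all other lower and upper bounds be $R$ and $3R$. At the points $t_l$ we have $f_{y_Jx_J}=g_{y_J}-g_{x_J}$, and all other $f_{ij}$ are negative. So feasibility alternates again. □

Let $I(n,\nu)$ be the largest number of feasible intervals on a line, over all networks with at most $n$ exits and at most $\nu$ independent cycles.

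**Corollary 1.** *We have $n\le I(n,0)\le4n+2$. There are absolute constants $c,C>0$ such that, for $n\ge2$ and $0\le\nu\le n$,*
$$\Big(2+\frac n{\nu+1}\Big)^{c(\nu+1)}\le I(n,\nu)\le\Big(2+\frac n{\nu+1}\Big)^{C(\nu+1)}.$$

*Proof.* The statement for trees is Theorem 3.1 together with Example 1. The upper bound follows from (4), whose left side is increasing in $n$ and $\nu$, and from $n+1\le(1+n/(\nu+1))^{\nu+1}$. For $\nu<40$, Example 1 gives the lower bound. For $\nu\ge40$, apply Theorem 3.4 with $J=\lfloor\nu/20\rfloor\ge2$ and $k=\lfloor(n-3)/(2J)\rfloor-6\ge2n/\nu$. □

**Remark 1.** The networks of Theorem 3.4 satisfy the hypothesis $p_i^{\max}\ge p_j^{\min}$ of [6]. Since $g(\lambda b)=\lambda^2g(b)$ for $\lambda\geq 0$, their feasible sets are star-shaped with respect to zero. This property is therefore compatible with exponentially many intervals on other rays.

## 4. Feasible intervals on a random ray

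Let $\mu\in\mathbb R^n$ and let $\Sigma=LL^T$ be positive definite. We write $v=\xi/|\xi|$ with $\xi$ standard Gaussian, so that $v$ and $|\xi|$ are independent. Fix $\varepsilon\in(0,\frac12]$ and put
$$\ell=\log\frac4\varepsilon,\qquad \omega=\sqrt\ell+\frac{\ell}{\sqrt n}\le2\ell,\qquad r_\pm=\sqrt n\,\exp\Big(\pm\frac{\omega}{\sqrt n}\Big).$$
We call $[r_-,r_+]$ the *window*. Let $N_\varepsilon(v)$ be the number of components of $\{r\in[r_-,r_+]\mid\mu+rLv\in M\}$.

The *logarithmic length* of $[r_1,r_2]$ is $\log(r_2/r_1)$. The *cells of level $l$* are the $2^l$ closed intervals of equal logarithmic length that subdivide the window.

**Lemma 4.1.** *The complement of the window has $\mu_\chi$-measure at most $\varepsilon/2$. An interval of logarithmic length $\delta$ has measure at most $\delta\sqrt{n/\pi}$.*

*Proof.* For $s>0$, the Chernoff bounds for the $\chi^2$-distribution give
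$$\mathbb P\big(\pm\log(|\xi|/\sqrt n)\ge s\big)\le\exp\Big(-\frac n2\big(\mathrm e^{\pm2s}-1\mp2s\big)\Big)\le\exp\Big(-\frac{ns^2}{1+s}\Big).$$
For $s=\omega/\sqrt n$, the right side is at most $\mathrm e^{-\ell}=\varepsilon/4$. With $a=n/2$, the density of $\log|\xi|$ has the maximum $2a^a\mathrm e^{-a}/\Gamma(a)$. By Stirling's inequality this is at most $\sqrt{n/\pi}$. □

We now define two tests for a cell $[r_1,r_2]$ on the ray with direction $v$. Each test refers to a set $\hat M$ with $M=\hat M\cap\mathbb R^n_{\ge0}$. It *accepts* the cell, *rejects* it, or leaves it *undecided*.

**Test A.** This test requires the condition
$$\underline\pi_0=\overline\pi_0\qquad\text{or}\qquad\overline\pi_i\ge\overline\pi_0\ \text{ for all }i. \tag{E}$$
Under (E), every feasible load can be served with $\pi_0=\overline\pi_0$, because $g\ge0$ for nonnegative loads. So we may take $\hat M=D\cap U$, where
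$$D=\{b\mid g_i(b)\le\overline\pi_0-\underline\pi_i\text{ for all }i\},\qquad U=\{b\mid g_i(b)\ge\overline\pi_0-\overline\pi_i\text{ for all }i\}.$$
By Lemma 2.1 (i), $D$ is closed under decreasing the loads and $U$ under increasing them. Let $b^-$ and $b^+$ be the componentwise minimum and maximum of $\mu+r_1Lv$ and $\mu+r_2Lv$. Accept if $b^+\in D$ and $b^-\in U$. Reject if $b^-\notin D$ or $b^+\notin U$. This takes two flow computations.

**Test B.** This test works for arbitrary bounds, with $\hat M=M_0$. Let $b=\mu+r_1Lv$ and $\eta=(r_2-r_1)\|Lv\|$. Accept if $f_{ij}(b+\eta e_{ij})\le0$ for all pairs. Reject if $f_{ij}(b-\eta e_{ij})>0$ for some pair. This takes at most $2n(n+1)$ flow computations.

By Lemma 2.1, both tests are correct: all points of an accepted cell lie in $\hat M$, and no point of a rejected cell does.

To measure how often the tests leave a cell undecided, let $X(y)=(|y_1|,\dots,|y_n|)^T$ and define, for $y\sim\mathcal N(0,\Sigma)$,
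$$\kappa=\frac1n\,\mathbb E\big[X(y)^T\Sigma^{-1}X(y)\big],\qquad \sigma^*=\max_S\sqrt{\operatorname{Var}y(S)},\qquad \sigma_*=\min_i\big((\Sigma^{-1})_{ii}\big)^{-1/2}.$$
The number $\sigma_*$ is the smallest standard deviation of one load conditional on the others, so $\sigma_*\le\sigma^*$. We set
$$\Lambda_A=2\sqrt{1+\kappa},\qquad \Lambda_B=72\,\frac{\sigma^*}{\sigma_*}\sqrt{\log(2n)}. \tag{8}$$

Fix a level, and let $\delta$ be the logarithmic length of its cells. For $\tau\in\mathbb R$, let $\Omega_\tau$ be the event that $|\xi|\le2\sqrt n$ and that $\mathrm e^\tau|\xi|$ lies in a cell of this level that is undecided for the direction $v$.

**Lemma 4.2.** *Assume (E). For Test A we have $\mathbb P(\Omega_\tau)\le\Lambda_A\,\delta\sqrt n$ for all $\tau$.*

*Proof.* Let $y=\mathrm e^\tau L\xi$. Denote its density by $p$ and its covariance by $\Sigma_\tau=\mathrm e^{2\tau}\Sigma$. This scaling does not change $\kappa$. The maps
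$$(T_sy)_i=\mathrm e^{s\operatorname{sgn}y_i}\,y_i\qquad(s\in\mathbb R)$$
form a group generated by the vector field $X$. They satisfy
$$T_{-\delta}\,y\le \mathrm e^sy\le T_\delta\,y\qquad\text{for }|s|\le\delta. \tag{9}$$

We first show that $T_s$ changes the distribution of $y$ slowly. The density of $T_sy$ is $p(T_{-s}x)\exp(-s\sum_i\operatorname{sgn}x_i)$. Its derivative at $s=0$ is $p(x)Y(x)$, where
$$Y(x)=X(x)^T\Sigma_\tau^{-1}x-\operatorname{div}X(x).$$
For a Lipschitz field $X$, Gaussian integration by parts (see [10, Section 1.3]) gives $\mathbb EY=0$ and
$$\mathbb EY^2=\mathbb E\big[X^T\Sigma_\tau^{-1}X\big]+\mathbb E\operatorname{tr}\big((X')^2\big).$$
Here the Jacobian $X'$ is diagonal with entries $\pm1$, so $\mathbb EY^2=n(\kappa+1)$. For a Borel set $B$, dominated convergence and the group property now yield
$$\Big|\frac{d}{ds}\mathbb P(T_sy\in B)\Big|=\big|\mathbb E[Y(y)\,\mathbf 1_{T_{-s}B}(y)]\big|\le\frac12\mathbb E|Y|\le\frac12\sqrt{n(1+\kappa)}. \tag{10}$$

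If a cell is undecided, then either $b^-\in D$ and $b^+\notin D$, or $b^+\in U$ and $b^-\notin U$. If the cell contains $\mathrm e^\tau|\xi|$, then (9) gives
$$\mu+T_{-\delta}y\le b^-\le b^+\le\mu+T_\delta y.$$
In the first case, therefore, $\mu+T_{-\delta}y\in D$ and $\mu+T_\delta y\notin D$. Since $D$ is closed under decreasing the loads, this event has the probability
$$\mathbb P(\mu+T_{-\delta}y\in D)-\mathbb P(\mu+T_\delta y\in D).$$
By (10), the difference is at most $\delta\sqrt{n(1+\kappa)}$. The same argument applies to $U$, and we add the two bounds. □

**Lemma 4.3.** *For Test B we have $\mathbb P(\Omega_\tau)\le\Lambda_B\,\delta\sqrt n$ for all $\tau$.*

*Proof.* Let $Z_\eta$ be the set of points at which the test with radius $\eta$ is undecided:
$$Z_\eta=\Big\{b\ \Big|\ \max_{i\ne j}f_{ij}(b-\eta e_{ij})\le0<\max_{i\ne j}f_{ij}(b+\eta e_{ij})\Big\}.$$
We claim that, for $b\sim\mathcal N(\mu,\Sigma)$,
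$$\mathbb P(b\in Z_\eta)\le\frac{9\eta}{\sigma_*}\sqrt{\log(2n)}. \tag{11}$$

Given $b\in Z_\eta$, let $(i,j)$ be the first pair that maximizes $f_{ij}(b+\eta e_{ij})$. For any pair $(i',j')$, Lemma 2.1 (iii) gives
$$f_{i'j'}(b+\eta e_{ij})\le f_{i'j'}(b+\eta e_{i'j'})\le f_{ij}(b+\eta e_{ij}),$$
and the last inequality is strict for earlier pairs. Hence $b+\eta e_{ij}\in C_{ij}$. On the other hand $b-\eta e_{ij}\notin C_{ij}$, since $f_{ij}$ is nonpositive there. By Theorem 2.2,
$$\mathbb P(b\in Z_\eta)\le\sum_{i\ne j}\big[\mathbb P(b+\eta e_{ij}\in C_{ij})-\mathbb P(b-\eta e_{ij}\in C_{ij})\big].$$

Put $\zeta=\Sigma^{-1}(b-\mu)$. Shifting the Gaussian density shows that the summand equals
$$\exp\big(-\tfrac12\eta^2e_{ij}^T\Sigma^{-1}e_{ij}\big)\;\mathbb E\big[\mathbf 1_{C_{ij}}(b)\,2\sinh(\eta\,e_{ij}^T\zeta)\big].$$
The sets $C_{ij}$ are disjoint. With $V=\sigma_*\max_{1\le i\le n}|\zeta_i|$ and $a=2\eta/\sigma_*$, the sum is thus at most $2\,\mathbb E\sinh(aV)$.

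Each $\sigma_*\zeta_i$ is a centered Gaussian with variance at most one. For $a_0=\sqrt{2\log(2n)}>1$ we get
$$\mathbb E\,\mathrm e^{a_0V}\le2n\,\mathrm e^{a_0^2/2}=\mathrm e^{a_0^2}.$$
If $aa_0\le\frac13$, then $a\le a_0$, and Jensen's inequality gives $\mathbb E\,\mathrm e^{aV}\le\mathrm e^{aa_0}$ and $\mathbb E\,\mathrm e^{-aV}\ge\mathrm e^{-aa_0}$. Hence
$$\mathbb P(b\in Z_\eta)\le2\sinh(aa_0)\le3aa_0.$$
If $aa_0>\frac13$, the bound $3aa_0$ is trivial. This proves (11).

For the lemma we may assume $\delta\le1$, since $\Lambda_B>1$. On $\Omega_\tau$, the radius $r=\mathrm e^\tau|\xi|$ lies in an undecided cell $[r_1,r_2]$. The test radius of this cell satisfies
$$\eta=(r_2-r_1)\|Lv\|\le2r\delta\sigma^*\le4\sqrt n\,\mathrm e^\tau\delta\sigma^*.$$
The point $\mu+rLv$ is within $\|\cdot\|$-distance $\eta$ of $\mu+r_1Lv\in Z_\eta$. By Lemma 2.1 (iii), it lies in $Z_{\eta'}$ for every $\eta'\ge2\eta$, and so for $\eta'=8\sqrt n\,\mathrm e^\tau\delta\sigma^*$. This point has the distribution $\mathcal N(\mu,\mathrm e^{2\tau}\Sigma)$. Applying (11) with $\eta'$ and $\mathrm e^\tau\sigma_*$ finishes the proof. □

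**The algorithm.** Choose one of the tests, let $\Lambda$ be its constant from (8), and put
$$H=\big\lceil\log_2(20\Lambda\omega^2/\varepsilon)\big\rceil.$$
Test the window. Whenever a cell of level less than $H$ is undecided, test its two subcells.

Let $P^-(v)$ be the $\mu_\chi$-measure of the radii that lie in accepted cells and satisfy $\mu+rLv\ge0$. The latter condition describes an explicit interval. Let $P^+(v)$ be the sum of $P^-(v)$, the measure of the undecided cells reached at level $H$, and the measure of the complement of the window.

**Theorem 4.4.** *Consider a connected passive network with one entry, any mean $\mu$ and any positive definite $\Sigma$. Use either Test A with $\Lambda=\Lambda_A$, provided that (E) holds, or Test B with $\Lambda=\Lambda_B$. Then:*

*(i) $\mathbb E\,N_\varepsilon(v)\le1+8\Lambda\omega$.*

*(ii) $P^-(v)\le P(v)\le P^+(v)$ for every $v$, and $\mathbb E[P^+(v)-P^-(v)]\le\varepsilon$.*

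*(iii) The expected number of tests is at most $1+16\Lambda\omega H$.*

*Proof.* Let $Q_l(v)$ be the number of undecided cells among all cells of level $l$, and let $\delta$ be their logarithmic length. The window has the logarithmic length $\tau_0=2\omega/\sqrt n$.

By Lemma 4.1 and Markov's inequality, with probability at least $1-\frac\varepsilon2-\frac14\ge\frac12$ the radius $|\xi|$ lies in the window and is at most $2\sqrt n$. This event is independent of $v$. When it occurs, $\mathrm e^\tau|\xi|$ sweeps the whole window as $\tau$ runs through $[-\tau_0,\tau_0]$, so
$$\int_{-\tau_0}^{\tau_0}\mathbf 1_{\Omega_\tau}\,d\tau=\delta\,Q_l(v).$$
Taking expectations and using Lemma 4.2 or Lemma 4.3, we find $\frac12\delta\,\mathbb EQ_l\le2\tau_0\Lambda\delta\sqrt n$. The factors $\delta$ and $\sqrt n$ cancel, and therefore
$$\mathbb E\,Q_l\le8\Lambda\omega\qquad\text{for every level }l. \tag{12}$$

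(i) Let $N=N_\varepsilon(v)$. Choose radii $t_1<s_1<t_2<\dots<s_{N-1}<t_N$ in the window such that the $t_i$ are feasible and the $s_i$ are not. All these radii give nonnegative loads, so the loads at the $s_i$ lie outside $\hat M$.

Neighboring cells share an endpoint. At each level, some cell meeting $[t_i,s_i]$ thus contains both a radius inside and a radius outside $\hat M$. This cell is undecided. For large $l$ these $N-1$ cells are distinct. Hence $N_\varepsilon\le1+\liminf_l Q_l$, and (i) follows from (12) and Fatou's lemma.

(ii) The enclosure holds because the tests are correct. By Lemma 4.1 and (12), its expected width is at most
$$\frac\varepsilon2+8\Lambda\omega\cdot\tau_02^{-H}\sqrt{n/\pi}=\frac\varepsilon2+\frac{16\Lambda\omega^2}{\sqrt\pi\,2^H}\le\varepsilon.$$

(iii) The algorithm performs at most $1+2\sum_{l<H}Q_l$ tests. Apply (12). □

**Corollary 2.** *The following bounds hold with absolute constants.*

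*(a) Assume (E), and assume that $\Sigma^{-1}$ has no positive off-diagonal entry. Then $\mathbb EN_\varepsilon\le1+23\omega$, and the algorithm with Test A needs $O(\log^2(1/\varepsilon))$ flow computations on average.*

*(b) Assume (E), and let $\lambda$ be the least eigenvalue of the correlation matrix. Then $\mathbb EN_\varepsilon=O(\lambda^{-1/2}\log(1/\varepsilon))$, and $O\big(\lambda^{-1/2}\log(1/\varepsilon)\log(1/(\lambda\varepsilon))\big)$ flow computations suffice on average.*

*(c) For arbitrary pressure bounds,*
$$\mathbb EN_\varepsilon=O\Big(\sqrt{n\log(2n)\operatorname{cond}(\Sigma)}\;\log(1/\varepsilon)\Big).$$
*With Test B, the expected number of flow computations is bounded by a polynomial in $n$, $\operatorname{cond}(\Sigma)$ and $\log(1/\varepsilon)$.*

*Proof.* In case (a), the inequality $|y_i||y_j|\ge y_iy_j$ gives $X(y)^T\Sigma^{-1}X(y)\le y^T\Sigma^{-1}y$. Hence $\kappa\le1$. For (b), note that $\kappa$ does not change under positive rescaling of the coordinates. With unit variances, $\kappa\le\mathbb E|y|^2/(n\lambda)=1/\lambda$. For (c), use $(\sigma^*)^2\le n\lambda_{\max}(\Sigma)$ and $\sigma_*^2\ge\lambda_{\min}(\Sigma)$. Now apply Theorem 4.4. □

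**Example 2.** Let $b_i=\mu_i+a_i\xi_0+d_i\xi_i$, with independent standard Gaussians $\xi_0,\dots,\xi_n$, $a_i\ge0$ and $d_i>0$. The common factor $\xi_0$ may represent the weather. By the Sherman–Morrison formula, the inverse of $\Sigma=\operatorname{diag}(d_i^2)+aa^T$ has no positive off-diagonal entry. Under (E), Corollary 2 (a) therefore applies however strong the correlation is and however unequal the variances are.

**Remark 2.** The analysis of Test A uses only the monotonicity of $D$ and $U$. It remains valid if some loads are deterministic, for example zero at inner nodes, with $n$ replaced by the number of random loads.

For fixed entry pressure, it also covers the compressors with constant ratio considered in [6, 7], as long as they lie on no cycle. The flow through such a compressor is the sum of the loads behind it, and its outlet pressure increases with its inlet pressure. Applying Lemma 2.1 (i) to the passive parts in turn shows that all squared pressures are nonincreasing in the loads.

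The last result shows that both assumptions of Corollary 2 (a) matter.

**Theorem 4.5.** *There is $c>0$ such that, in each of the following situations, there are instances with arbitrarily large $n$ and $\mathbb EN_\varepsilon\ge2^{cn}$ for all $\varepsilon\in(0,\frac12]$.*

*(i) All nodes have the same pressure bounds, so that (E) holds, and $\Sigma$ is positive definite.*

*(ii) The pressure ranges have a common point, and the loads are independent with positive variances.*

*Proof.* Take the corresponding network of Theorem 3.4 with $k=2$, so that $n\le16J+3$. Write its line as $b(t)=b(0)+tw$. By Step 1 of that proof, we may assume that $|\log(1+2t_l)|\le1/(2\sqrt n)$ for all $l$.

At the points $b(t_l)$, the function $\max_{i\ne j}f_{ij}$ is nonzero and alternates in sign. Give the unloaded nodes a sufficiently small positive load. Then the points $b(t_l)$ lie alternately in the interior of $M$ and in the interior of its complement.

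Put $\mu=b(-\frac12)$ and define $L_0$ by $L_0v=\frac12v_1w$. Then $\mu+rL_0v=b((rv_1-1)/2)$. Consider the directions with $v_1>0$ and $|\log(\sqrt n\,v_1)|\le1/(2\sqrt n)$. They have probability at least $c'/\sqrt n$, because the density of $\sqrt n\,v_1$ is bounded below near $1$, uniformly for large $n$.

For these directions, all radii $(1+2t_l)/v_1$ lie in the window, since $\omega\ge1$. The alternation at these radii persists if $L_0$ is replaced by a sufficiently close invertible matrix $L$. Hence $\mathbb EN_\varepsilon\ge c'2^{J-1}/\sqrt n$, which proves the bound for large $J$.

In case (ii), we can number the nodes so that $w$ is a multiple of $e_1$. Then $L_0$ is diagonal, and $L$ can be chosen diagonal as well. □

## 5. Conclusion

In passive single-entry networks, the worst-case number of feasible intervals is governed by the number of cycles. It is linear on trees and can be exponential on meshed networks, even when the feasible set is star-shaped with respect to zero.

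For the spheric-radial decomposition, however, convexity is not needed. Under condition (E) and with bounded $\kappa$, the expected number of flow computations per ray is bounded independently of the size and topology of the network, and each ray comes with a certified enclosure. For arbitrary pressure bounds, this number is polynomial in the size of the network and the condition number of the covariance. These statements concern the radial integral. The sampling error on the sphere and the cost of one flow computation are separate matters.

We have not determined the exact worst-case exponent for fixed $\nu$, which lies between $\lfloor\nu/2\rfloor$ and $\nu+3$. We also do not know whether the factor $\sqrt{n\log(2n)}$ in Corollary 2 (c) is necessary.
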